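# Accelerated Clustering of High-Dimensional Data That Fit the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We speed up the assignment step of the EM algorithm and of Lloyd's algorithm on data that fit the current mixture. Suppose that $n$ points in $\mathbb R^d$ are drawn from a mixture of $k$ normal distributions, and let $c=\max(d/\log k,16)$. The components may overlap arbitrarily, provided that the ratios among their weights, and among their distances, are at most $2^{k^{0.1}}$.

We draw exact, independent samples from all $n$ posterior distributions in expected time $(n+k)\,k^{1-\gamma}\,\mathrm{poly}(d,\log k)$ on a real RAM. If the covariance eigenvalues lie in a fixed range, then $\gamma=\Omega(1/\log c)$. If every covariance is the identity, then $\gamma=\Omega(\log\log c/\log c)$. The second bound also holds for finding the exact nearest center of every point, at any level of spherical Gaussian noise. To our knowledge, this exponent was previously known only for random point sets.

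## 1. Introduction

Clustering algorithms based on mixtures spend most of their time deciding which component each point belongs to. The EM algorithm, in its stochastic form, samples a component from the point's posterior distribution. Lloyd's algorithm does the same with identity covariances or, in its classical form, picks the nearest center. A direct implementation compares all $n$ points with all $k$ components.

Kishore [11] accelerated this step with locality-sensitive hashing. In his model, each point may also open a new component, with weight $\alpha$. His times per point are $O(dk\log^3(k/\alpha)+d^2)$ for EM and $O(d(k/\alpha)^{0.39})$ for Lloyd's algorithm, and the latter produces correlated assignments. Both methods rely on the fact that densities far below $\alpha$ can be ignored.

However, at a typical sample from the mixture, the density is $e^{-\Omega(d)}$. Unless $\alpha$ is equally small, most such samples open new components. If $\alpha$ is that small and $d\gg\log k$, both bounds are worse than direct evaluation. We therefore ask: *can the assignment step be accelerated for the points that the mixture itself generates, with no help from $\alpha$?*

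Known methods give limited answers. Write $c=\max(d/\log k,16)$, and take $n=k$ for comparison.

- Kernel density data structures [7] take time polynomial in the inverse density, so they help only when $c$ is small.
- The polynomial method of Alman, Chan and Williams [3] saves a factor of about $k^{c^{-1/2}}$ for Hamming nearest neighbors. For $(1+1/c)$-approximate Euclidean neighbors, which is the accuracy relevant here, it saves about $k^{c^{-1/3}}$.
- G. Valiant's algorithm [15] is truly subquadratic for random vectors with a constant planted correlation. Here, the correlation between a sample and its center can be about $c^{-1/2}$.
- Alman, Andoni and Zhang [2] save $k^{\Omega(\log\log c/\log c)}$ for the closest pair among random Boolean vectors.
- Other approaches assume that the centers lie in a low-dimensional subspace [1], or replace the posterior by a truncated approximation [14].

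Some assumption on the data is necessary. Under the Strong Exponential Time Hypothesis, exact bichromatic closest pair takes $k^{2-o(1)}$ time, even in dimension $2^{O(\log^*k)}$ with $O(\log k)$-bit coordinates [8, Theorem 1.16]. Scaling up such an instance shows the same for posterior sampling with $\alpha=0$.

We show that it is enough for the noise to be random. The components can be placed by an adversary, subject to a very weak bound on their spread (Definition 1). For bounded covariance eigenvalues, we save a factor $k^{\Omega(1/\log c)}$ (Theorem 1). For identity covariances, we save $k^{\Omega(\log\log c/\log c)}$, both for sampling and for exact nearest centers (Theorem 2). The data may come from normal distributions that are only close to the components. For polynomially large $n$, the mixture may even be fitted to the same data (Theorem 3).

Our algorithm is exact on every input, and its assignments are independent. Only its running time depends on the model. The savings are polynomial in $k$ when $d=O(\log k)$, and they outweigh the $\mathrm{poly}(d,\log k)$ overhead when $\log d=o(\sqrt{\log k})$. We make no claim of speed for iterations in which the mixture is far from the data, and we prove no matching lower bound. The constants are impractical.

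## 2. Power sums and near-maxima

Logarithms are natural, and $L=\log k$. We work on a real RAM with exponentials, logarithms and uniform random numbers. The notation $\tilde O$ hides factors polynomial in $d$ and $L$. We assume that $k$ is large and that $\log d\le L^{2/3}$, since otherwise direct evaluation meets all of our bounds. We fix the even integer

$$p=2\lfloor L/(200\log c)\rfloor=\Theta(L/\log c).$$

Our first tool bounds the largest score in a group of components without examining the members one by one. Summing powers over groups and then using fast matrix multiplication is an idea from [15, 3, 8]. In the version below, the error adapts to the unknown range of the scores.

**Lemma 1.** Let $f_1,\dots,f_k$ be polynomials of degree at most 2 on $\mathbb R^d$, divided into $h$ groups of size at most $g$. Given $n$ points, we can compute numbers $U_G(x)$, for every group $G$ and point $x$, such that

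$$0\le U_G(x)-\max_{t\in G}f_t(x)\le(g^{2/p}-1)\Big(\max_{t\in G}f_t(x)-\min_{t\in G}f_t(x)\Big).$$

This takes $\tilde O((n+k)(h+k^{0.6}))$ time.

Our second tool says that Gaussian noise leaves few near-ties. It does not depend on the dimension, the diameter of the set, or the offsets.

**Lemma 2.** There are absolute constants $b\in(0,1)$ and $C$ with the following property. Let $T\subset\mathbb R^d$ be a finite set with pairwise distances at least 1. For $v\in T$, let $Y_v=\beta_v+\langle z,v\rangle$, where the $\beta_v$ are arbitrary and $z$ is standard normal. Then for every $\theta>0$,

$$\mathbb E\,\#\{v: Y_v\ge\max_{u\in T}Y_u-\theta\}\le e^{C\theta^2}|T|^{1-b}.$$

Both lemmas are proved in Appendix A.

## 3. Expectation-maximization

Component $t$ of the mixture has weight $w_t$, mean $\mu_t$ and covariance $C_t$. Let $\ell_t$ be the log-density of $N(\mu_t,C_t)$. The *score* of $t$ at $x$ is the quadratic polynomial $f_t(x)=\log w_t+\ell_t(x)$.

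The assignment step sends $x$ to component $t$ with probability proportional to $e^{f_t(x)}$, or to a new component with probability proportional to $\alpha'=\alpha/(1-\alpha)$. We allow any $\alpha\in[0,1)$. The rest of an iteration recomputes the parameters and forces the covariance eigenvalues into a fixed range, which we take to be $[1,B]$. This takes $\tilde O(n+k)$ time.

We measure the distance between two normal distributions by

$$\rho(P,P')^2=\|\mu_P-\mu_{P'}\|^2+\|C_P-C_{P'}\|_F^2.$$

**Definition 1 (moderate spread).** A mixture has *moderate spread* if its components are distinct and two ratios are at most $2^{k^{0.1}}$: the largest weight over the smallest, and the largest distance between components over the smallest.

**Definition 2 (matched data).** Suppose that each $x_i$ is drawn from a normal distribution $P_i$, possibly itself random, whose covariance eigenvalues lie in $[1,B]$. The point is *$K$-matched* if $P_i$ is within distance $K\sqrt L$ of a component of weight at least $k^{-K}$. The data are $K$-matched if the expected number of unmatched points is at most $n/k$.

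Samples from the mixture itself are 2-matched, because components of weight below $k^{-2}$ have total weight at most $1/k$.

### 3.1 Accelerating expectation-maximization

One algorithm handles both sampling and maximizing the score. Set $\Lambda=L/4$ for sampling and $\Lambda=0$ for maximizing. Let $F(x)=\max_tf_t(x)$, and define the *deficit*

$$\delta_t(x)=F(x)-f_t(x)+\Lambda.$$

The algorithm has a real parameter $\lambda>1$ and an integer parameter $g\le k^{0.01}$, which must satisfy

$$(g^{2/p}-1)(\lambda^2-1)\le 1/2.\tag{1}$$

Two components are *close at $x$* if their deficits at $x$ are positive and within a factor $\lambda$ of each other. We form groups by watching the deficits at a few data points:

1. Choose $N=\lceil3g^2L\rceil$ *test points* uniformly from the data, with replacement. Compute all deficits at these points directly.

2. Choose any remaining component as a *leader*. Remove it, together with all remaining components that are close to it at every test point. Cut this block into groups of size $g$, with at most one smaller group. Repeat until no components remain.

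3. Compute all the bounds $U_G(x)$ of Lemma 1.

4. To maximize at $x$, *open* groups in decreasing order of $U_G(x)$ by evaluating their members' scores. Stop when the next bound is no larger than the best score found.

5. To sample at $x$, give each member of $G$ the envelope $e^{U_G(x)}$, and give the new component the envelope $\alpha'$. Propose an outcome in proportion to its envelope, and accept it with probability equal to its true weight divided by its envelope. If it is rejected, open its group, replace that group's envelopes by the true weights, and try again.

Step 5 is adaptive rejection sampling [10]. We store the envelopes in a balanced tree, so that a proposal takes $O(L)$ time.

Let $Q$ be the smallest number of classes into which the components can be divided so that any two members of a class are close at every test point.

**Lemma 3.** On every input, step 4 finds the maximum score, and step 5 produces exact, independent assignments. The expected time is $\tilde O\big((n+k)(k/g+N\,\mathbb E[Q])\big)$.

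*Proof.* Each $U_G(x)$ is an upper bound on the scores in $G$, so step 4 is correct. Each trial of step 5 accepts every outcome with probability proportional to its true weight, and each rejection opens a new group. Thus step 5 terminates with the correct distribution, whatever the groups are. Different points use fresh randomness, so their assignments are independent.

Each round of step 2 removes what is left of the leader's class. There are therefore at most $Q$ rounds, each costing $O(kN)$, and at most $k/g+Q$ groups. Steps 1–3 fit within the time bound. So does sorting or storing the bounds for each point, and so does opening all groups of size one.

Call a group of size at least two *coherent at $x$* if all its members, other than the leader of its block, are close to that leader at $x$. Suppose that two components fail to be close at more than a $1/g^2$ fraction of the data. They are then close at all test points with probability at most $e^{-N/g^2}\le k^{-3}$. So with probability at least $1-1/k$, every group of size at least two is incoherent at no more than $n/g$ points. Opening all incoherent groups at all points thus takes expected time $\tilde O(nk/g)$.

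Now let $G$ be coherent at $x$, and let $M_G$ be its largest score. Its smallest deficit is $\delta=F-M_G+\Lambda>0$, and its scores lie in an interval of length $(\lambda^2-1)\delta$. Lemma 1 and (1) give

$$U_G\le M_G+\delta/2=(F+M_G+\Lambda)/2.\tag{2}$$

When maximizing, (2) gives $U_G<F$, so step 4 never opens $G$.

When sampling, let $Z=\sum_te^{f_t(x)}$ and $Z_G=\sum_{t\in G}e^{f_t(x)}$. By (2), $e^{U_G}\le k^{1/8}\sqrt{ZZ_G}$. By Cauchy–Schwarz, the total envelope of the coherent groups is at most $gk^{5/8}Z$. In each trial, the probability of proposing from an unopened coherent group is therefore at most $gk^{5/8}$ times the probability of accepting. We accept exactly once, so we open at most $gk^{5/8}$ coherent groups in expectation. This costs $\tilde O(g^2k^{5/8})\le\tilde O(k/g)$ per point. □

It remains to bound $Q$. The geometry of the mixture is used only in this analysis.

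**Theorem 1.** Fix $B\ge1$ and $K\ge2$. Suppose that the mixture has moderate spread and covariance eigenvalues in $[1,B]$, and that the data are $K$-matched. Then, for any $\alpha$, exact independent assignments can be sampled in expected time $\tilde O((n+k)k^{1-\gamma})$, where $\gamma=\Omega_{B,K}(1/\log c)$.

*Proof.* Constants in this proof depend on $B$ and $K$. We first estimate the deficits at a point $x=\mu_P+C_P^{1/2}z$ drawn from $P$. For a component $t$, put

$$H=C_P^{1/2}C_t^{-1}C_P^{1/2}-I,\qquad v=C_P^{1/2}C_t^{-1}(\mu_P-\mu_t).$$

Expanding the densities gives

$$\ell_P(x)-\ell_t(x)=\mathrm{KL}(P\|t)+\xi_t,\qquad \xi_t=\tfrac12(z^THz-\operatorname{tr}H)+\langle v,z\rangle,$$

$$\mathrm{KL}(P\|t)=\tfrac12\big(\operatorname{tr}H-\log\det(I+H)\big)+\tfrac12(\mu_P-\mu_t)^TC_t^{-1}(\mu_P-\mu_t).$$

The eigenvalues of $I+H$ lie in $[1/B,B]$, and $H=C_P^{1/2}C_t^{-1}(C_P-C_t)C_P^{-1/2}$. Hence $\mathrm{KL}(P\|t)$ and $\|H\|_F^2+\|v\|^2$ are both $\Theta(\rho(P,t)^2)$.

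The Hanson–Wright inequality [13] says that $|z^THz-\operatorname{tr}H|=O(\|H\|_F\sqrt u+\|H\|u)$ except with probability $2e^{-u}$. We combine it with a Gaussian tail bound for $\langle v,z\rangle$ and a union bound. For a suitable constant $A$, with probability at least $1-1/k$,

$$\xi_t^2\le AL\,(\rho(P,t)^2+L)\quad\text{for all }t.\tag{3}$$

When (3) holds, we have

$$\Omega(\rho(P,t)^2)-O(L)\le\ell_P(x)-\ell_t(x)\le O(\rho(P,t)^2+L).$$

If $x$ is also matched, it follows that $|F(x)-\ell_P(x)|=O(L)$. Since $\delta_t\ge L/4$, we conclude that

$$\delta_t(x)=\Theta(W_P(t)),\qquad\text{where } W_P(t)=\rho(P,t)^2+\log(1/w_t)+L.\tag{4}$$

Except with probability $2N/k$, all test points are matched and satisfy (3). Assume that they do, and call their distributions the *sources*. Classify each component $t$ by its nearest source $S$ and by $\lfloor\log_2W_S(t)\rfloor$.

Let $d_{\min}$ and $d_{\max}$ be the extreme distances between components. For a fixed $S$, all but at most one component has $W_S(t)\ge L+d_{\min}^2/4$, and every component has $W_S(t)=O(d_{\max}^2+k^{0.1})$. By moderate spread, there are $O(Nk^{0.1})$ classes.

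Let $t$ and $t'$ share a class, and let $P$ be any source. Then $W_S(t')\le2W_S(t)\le2W_P(t)$. The triangle inequality along $P,t,S,t'$ gives

$$W_P(t')\le3\rho(P,t)^2+3\rho(S,t)^2+3W_S(t')\le12W_P(t).$$

The same holds with $t$ and $t'$ exchanged. By (4), they are close at every test point for some constant $\lambda$.

Thus $\mathbb E[Q]=O(Nk^{0.1})$. The choice $g=\lfloor(1+1/(2\lambda^2))^{p/2}\rfloor$ satisfies (1), is at most $k^{0.01}$, and equals $k^{\Omega(1/\log c)}$. Lemma 3 completes the proof. □

## 4. Accelerating Lloyd's algorithm

With identity covariances, we can take $\lambda$ close to 1, which permits larger groups. We split the components into classes that look equidistant from each test point. This is similar in spirit to the reduction from worst-case to random instances in data-dependent hashing [4].

Finding the exact nearest center presents a further difficulty. The deficits no longer have the lower bound $\Lambda>0$, and centers may be far closer together than the noise level. Lemma 2 supplies the missing lower bound.

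**Theorem 2.** Fix $K\ge2$. Each of the following tasks takes expected time $\tilde O((n+k)k^{1-\gamma})$, where $\gamma=\Omega_K(\log\log c/\log c)$.

(a) Sampling exact independent assignments, for any $\alpha$, when the mixture has moderate spread, the data are $K$-matched, and the components and the $P_i$ all have identity covariance.

(b) Finding the exact nearest center to each $x_i=y_i+\sigma z_i$. Here the $z_i$ are standard normal, $\sigma>0$ is arbitrary and unknown, each $y_i$ is any point within $K\sigma\sqrt L$ of a center, and the equally weighted centers have moderate spread.

*Proof.* In (b), we use the scores $-\|x-\mu_t\|^2/2$. The algorithm is then invariant under scaling, so we may take $\sigma=1$ and $w_t=1/k$. In both parts, a data point has the form $x=y+z$.

We may increase $c$ to any constant depending on $K$, since this changes $\gamma$ by only a constant factor. So assume that $c$ is large, and set $\epsilon=(\log c)^{-1/4}$. We will choose $g$ so that

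$$\log g\le\frac{L\log\log c}{800\log c}.\tag{5}$$

**Cells.** Let $m=\lceil k^{0.7}\rceil$. Let $r_t$ be the smallest radius at which the closed ball around $\mu_t$ contains at least $m$ centers. Round $r_t$ down to a power of two, $\tau_t$. By moderate spread, $\tau_t$ takes at most $k^{0.1}+2$ values.

Scan these balls in increasing order of radius, keeping each one that is disjoint from those already kept, as in the density nets of [6]. At most $k/m$ balls are kept. Every $\mu_t$ is within $2r_t$ of the center $\mu_u$ of a kept ball. Fix one such $u$ for each $t$, and write $v_t=\mu_t-\mu_u$, so that $\|v_t\|\le4\tau_t$. A *cell* consists of the components with the same $u$ and the same $\tau_t$. There are $O(k^{0.4})$ cells.

**Exceptional components.** Call $t$ *exceptional* at $x=y+z$ in any of these cases:

1. $\|y-\mu_t\|<r_t/2$.
2. $|\langle z,v_t\rangle|>\epsilon\tau_t\sqrt L$.
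3. The point is unmatched, or $|\langle z,y-\mu_s\rangle|>3\sqrt L\,\|y-\mu_s\|$ for some component $s$.
4. We are in part (b), and $\delta_t(x)\le a\tau_t\sqrt L$, where $a=\sqrt{b/(20C)}$.

Fewer than $m$ components fall under case 1. Indeed, if $t$ is the one farthest from $y$, then all of their centers lie at distance less than $r_t$ from $\mu_t$.

Case 2 has probability at most $2k^{-\epsilon^2/32}$ for each $t$. Case 3 has probability at most $2/k$ at a test point.

For case 4, consider the components with $\tau_t=\tau$. Each has fewer than $m$ centers at distance less than $\tau$. Greedy coloring therefore divides them into $m$ sets with pairwise distances at least $\tau$. Over all values of $\tau$, this gives $J\le k^{0.9}$ sets.

Up to a term common to all components, $f_t(x)/\tau$ equals a constant plus $\langle z,\mu_t/\tau\rangle$. So Lemma 2 applies to each set, with $\theta=a\sqrt L$. By concavity, the expected number of components in case 4 is at most

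$$k^{b/20}J^bk^{1-b}\le k^{1-b/20}.$$

Altogether, $O(k^{1-\epsilon^2/32})$ components are exceptional at each test point in expectation. We put each of them in a class by itself.

**Classes.** Fix a cell with center $\mu_u$ and scale $\tau$. For the $j$th test point $y_j+z_j$, let $e_j$ be a unit vector parallel to $y_j-\mu_u$. We round each $v_t$ in the cell by a perceptron argument, as in [17].

Start with $q_t=0$. While some $j$ has $|\langle e_j,v_t-q_t\rangle|>\epsilon\tau$, add $\pm\epsilon\tau e_j$ to $q_t$, using the sign of this inner product. Each move decreases $\|v_t-q_t\|^2$ by at least $\epsilon^2\tau^2$, so there are at most $16/\epsilon^2$ moves. Hence $q_t$ takes at most $(2N+1)^{16/\epsilon^2}$ values in the cell. By (5) and $\log c\le L^{2/3}$, this number is at most $k^{0.04+o(1)}$.

Classify the remaining components by their cell and by the three values

$$q_t,\qquad \lfloor\|v_t\|^2/(\epsilon\tau^2)\rfloor,\qquad \lfloor\log_2w_t\rfloor.$$

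This produces at most $k^{0.6}$ classes.

**Closeness.** Let $t$ and $t'$ share one of these classes. Let $x=y+z$ be a test point, and put $R=\|y-\mu_t\|$. Excluding case 1 gives $R\ge\tau/2$, and so $\|y-\mu_u\|\le9R$. Up to a term common to the cell,

$$f_t(x)=\log w_t+\langle y-\mu_u,v_t\rangle+\langle z,v_t\rangle-\|v_t\|^2/2.$$

The last three terms differ between $t$ and $t'$ by at most $18\epsilon\tau R$, $2\epsilon\tau\sqrt L$ and $\epsilon\tau R$, respectively. Therefore

$$|\delta_t(x)-\delta_{t'}(x)|\le|\log(w_t/w_{t'})|+19\epsilon\tau(R+\sqrt L).\tag{6}$$

The first term is zero in (b). In (a), it is at most $\log2\le\epsilon L/4\le\epsilon\delta_t(x)$.

We claim that

$$\delta_t(x)=\Omega_K\big(\tau(R+\sqrt L)\big).\tag{7}$$

Let $s$ be a component to which $x$ is matched. Excluding case 3 gives

$$\delta_t(x)\ge f_s(x)-f_t(x)\ge R^2/2-3R\sqrt L-(K^2/2+4K)L.$$

Put $K'=2K+12$. There are two cases:

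1. $R\ge K'\sqrt L$. Then $\delta_t(x)\ge R^2/4$, while $\tau(R+\sqrt L)\le4R^2$.
2. $R<K'\sqrt L$. Then $\tau(R+\sqrt L)\le(K'+1)\tau\sqrt L\le2K'(K'+1)L$. In (a), we have $\delta_t(x)\ge L/4$. In (b), we have $\delta_t(x)>a\tau\sqrt L$.

This proves (7). By (6), (7) and symmetry, $t$ and $t'$ are close at $x$ with $\lambda=1+A\epsilon$, where $A\ge1$ depends only on $K$.

**Parameters.** Take $g=\lfloor(6A\epsilon)^{-p/2}\rfloor$. Since $\lambda^2-1\le3A\epsilon$, condition (1) holds. So does (5), and $g=k^{\Omega(\log\log c/\log c)}$. We have shown that

$$\mathbb E[Q]\le k^{0.6}+O(Nk^{1-\epsilon^2/32}).$$

Inequality (5) implies $g^5\le k^{\epsilon^2/32}$, so $N\,\mathbb E[Q]=\tilde O(k/g)$. Lemma 3 completes the proof. □

### 4.1 Reusing the data

So far, the mixture has been fixed before the noise is drawn. During a run of EM or Lloyd's algorithm, it depends on the data. With enough points, this makes no difference.

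**Theorem 3.** There is an absolute constant $C_0$ for which the following holds. Let $n\ge(kd)^{C_0}$, and draw the points independently from fixed distributions $P_1,\dots,P_n$. With probability at least $1-e^{-k}$ over the data, the time bounds of Theorems 1 and 2 hold simultaneously for all mixtures that satisfy their hypotheses with respect to $P_1,\dots,P_n$. The expectation is then over the algorithm's coins alone.

*Proof.* Our bounds on $\mathbb E[Q]$ use the noise only to bound the frequencies, among the data points, of certain events. These are the failure of (3) and the events involving $z$ in cases 2–4. Their probability bounds hold whether or not the point is matched.

Each event is a union or intersection of at most $k$ polynomial inequalities of degree at most 4. The variables are the $O(d^2)$ numbers describing $x_i$, $z_i$ and $P_i$, and the mixture determines only the coefficients. All events of this form make up a class of VC dimension $\tilde O(k)$.

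The Vapnik–Chervonenkis inequality [16] applies, since its symmetrization proof needs only independence. With probability at least $1-e^{-k}$, it shows that all of these frequencies are within $k^{-2}$ of their expectations. This changes our bounds on $\mathbb E[Q]$ by $O(N/k)$. □

## Appendix A. Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* For each group $G$ and each $j\le p$, the power sum $\sum_{t\in G}f_t^j$ is a polynomial of degree at most $2p$. Since $2p\le L/(50\log c)$ and $d\le cL$, its number of monomials is at most

$$\binom{d+2p}{2p}\le\big(e(50c\log c+1)\big)^{L/(50\log c)}\le k^{0.1}.$$

We compute all the coefficients in $\tilde O(k^{1.1})$ time, and the values of the monomials at all the points in $\tilde O(nk^{0.1})$ time. For each $j$, evaluating the power sums is then an $n\times k^{0.1}\times h$ matrix product.

Coppersmith [9] multiplies an $M\times M^{0.172}$ matrix by an $M^{0.172}\times M$ matrix in $M^2\,\mathrm{polylog}\,M$ operations. Using blocks with $M=\lceil k^{0.6}\rceil$, we obtain all the power sums in the stated time.

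Fix $x$ and $G$. Let $\bar f$ be the mean score in $G$, let $M_G$ be the largest, and let $\Delta$ be the largest minus the smallest. By the binomial theorem, the power sums determine

$$D=\Big(\sum_{t\in G}(f_t-\bar f)^p\Big)^{1/p},\qquad f_*=\bar f-D,\qquad U_G=f_*+\Big(\sum_{t\in G}(f_t-f_*)^p\Big)^{1/p}.$$

Because $p$ is even, $\max_t|f_t-\bar f|\le D\le g^{1/p}\Delta$. Thus every score is at least $f_*$, and $M_G-f_*\le(1+g^{1/p})\Delta$. It follows that

$$0\le U_G-M_G\le(g^{1/p}-1)(M_G-f_*)\le(g^{2/p}-1)\Delta.\qquad\square$$

For Lemma 2, let $\mathbb B$ be the Euclidean unit ball. Let $\mathrm{Cov}(X,Y)$ be the number of translates of $Y$ needed to cover $X$. We use the duality theorem of Artstein, Milman and Szarek [5]: there are absolute constants $\kappa>0$ and $\eta\ge1$ such that every origin-symmetric convex body $H$, in any dimension, satisfies

$$\mathrm{Cov}(H,\mathbb B)\le\mathrm{Cov}(\mathbb B,\kappa H^\circ)^\eta,$$

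where $H^\circ$ is the polar body. We combine it with a standard shifting argument for Gaussian measure, as in [12].

*Proof of Lemma 2.* Let $\Gamma$ denote standard Gaussian measure. We first show that, for every nonempty finite set $S$ with pairwise distances at least 1 and every $\zeta>0$,

$$\Gamma\{z:|\langle z,v\rangle|\le\zeta\text{ for all }v\in S\}\le e^{18\zeta^2/\kappa^2}|S|^{-1/\eta}.\tag{8}$$

This is trivial if $|S|=1$. Otherwise, work in the span of $S$, and let $H$ be the convex hull of $S\cup-S$. The set in (8) is $\zeta H^\circ$.

A unit ball contains at most one point of $3S$, so $\mathrm{Cov}(3H,\mathbb B)\ge|S|$. Duality gives $\mathrm{Cov}(\mathbb B,(\kappa/3)H^\circ)\ge|S|^{1/\eta}$. A maximal separated subset of $\mathbb B$ is a cover. Hence $\mathbb B$ contains at least $|S|^{1/\eta}$ points $u_i$ whose pairwise differences lie outside $(\kappa/3)H^\circ$.

The translates $(6\zeta/\kappa)u_i+\zeta H^\circ$ are then disjoint. Any origin-symmetric set $X$ satisfies $\Gamma(u+X)\ge e^{-\|u\|^2/2}\Gamma(X)$. Summing this over the translates proves (8).

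Now view $Y_v$ as a function of $z$, and define

$$A_v=\{z:Y_v(z)\ge\max_uY_u(z)-\theta\},\qquad S(z)=\{v:z\in A_v\}.$$

Each $A_v$ is convex. Let $z_0$ and $z_1$ be independent $N(0,I/2)$ vectors. Then $z_0+z_1$ and $z_0-z_1$ are independent standard normal vectors, so both lie in $A_v$ with probability $\Gamma(A_v)^2$.

Suppose that both do. By convexity, $v\in S(z_0)$. For every $u\in S(z_0)$, we have

$$Y_u(z_0)-Y_v(z_0)\ge-\theta\qquad\text{and}\qquad Y_u(z_0\pm z_1)-Y_v(z_0\pm z_1)\le\theta.$$

Subtracting gives $|\langle z_1,u-v\rangle|\le2\theta$.

Condition on $z_0$, and apply (8) to the set $S(z_0)-v$ with $\zeta=2\sqrt2\,\theta$. Summing over $v\in S(z_0)$ yields

$$\sum_{v\in T}\Gamma(A_v)^2\le e^{144\theta^2/\kappa^2}\,\mathbb E\,|S(z_0)|^{1-1/\eta}\le e^{144\theta^2/\kappa^2}|T|^{1-1/\eta}.$$

The expected number of near-maxima is $\sum_v\Gamma(A_v)$. By Cauchy–Schwarz, this is at most $e^{72\theta^2/\kappa^2}|T|^{1-1/(2\eta)}$, which proves the lemma with $C=72/\kappa^2$ and $b=1/(2\eta)$. □
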